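\documentclass{article}
\usepackage[margin=2.7cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\DeclareMathOperator{\atanh}{atanh}
\newcommand{\E}{\mathbf{E}}
\newcommand{\Oo}{\mathcal{O}}
\newcommand{\B}{\mathcal{B}}

\title{Opinion formation with limited thinking time: A second noise threshold for belief propagation on random regular networks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
An individual who knows one source of information can judge the others through their noisy relationships of trust and distrust. When this is done by belief propagation, the equilibrium theory predicts success for $(1-2r)^2(k-1)>1$, where $r$ is the noise and $k$ the degree. We ask how much noise the individual can tolerate if thinking time is limited but the order of reading can be chosen. The order may depend on the whole network, but not on the signs of its links. On random $k$-regular networks with $N$ nodes and fixed $k\ge3$, we prove that there is a sharp threshold at $(1-2r)^4(k-1)=1$. At lower noise, a suitable order that reads each source at most once gives an expected overlap with the truth that stays positive as $N\to\infty$. At higher noise, there is $c>0$ such that the overlap vanishes for every order with at most $cN\log N$ readings in total and at most $N^c$ per source. Hence, in a whole range of noise below the equilibrium transition, no such order succeeds in bounded thinking time.
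\end{abstract}

\textbf{keywords:} Belief propagation, Signed network, Update schedule, Non-backtracking walk, Phase transition

\section{Introduction}

People who follow a controversy meet many more sources than they can verify. They are sure about a few, and judge the rest by observing who agrees with whom. These observations are sometimes misleading, and errors accumulate along chains of such judgments. It is therefore useful to know how much effort is needed to turn one certainty into reliable opinions about a large network.

Medo, Mariani and L\"u \cite{medo} modeled this situation by an observer who explores a noisy signed network from a seed node, and found that simple rules give fragile opinions. Meng, Medo and Buechel \cite{meng} compared such rules with the Bayesian solution. Fenoaltea and Lage-Castellanos \cite{FL} then proposed a rule based on belief propagation (BP), and measured effort by the \emph{thinking time}, the average number of visits per source. At infinite thinking time, their stability analysis gives the critical noise
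\begin{equation}\label{eq:rc}
r_c=\frac12-\frac{1}{2(k-1)^{1/2}}.
\end{equation}
They left open whether the overlap survives in large networks at finite thinking time.

In that model the next source is chosen at random. A reader, however, decides what to read next. Here we keep the BP rule unchanged and let the observer plan the order of reading from the unsigned network. What is the largest noise at which some order succeeds in bounded thinking time? On random regular networks, and with a mild cap on the number of visits to any single source, we prove that the answer is
\begin{equation}\label{eq:rstar}
r_*=\frac12-\frac{1}{2(k-1)^{1/4}}.
\end{equation}
Below $r_*$, no source needs to be read twice. Above $r_*$, every such order needs a thinking time at least proportional to $\log N$.

Eq.~\ref{eq:rc} is the Kesten--Stigum threshold of community detection \cite{decelle}. In closely related block models, it is attained by spectral methods \cite{BLM,saade} and by a linearized BP that runs in time $O(N\log N)$ \cite{AS}. In the other direction, local algorithms fail without side information \cite{KMS}, and so do local streaming algorithms when nodes arrive in random order \cite{wu}. These negative results use the fact that information travels a bounded distance. They do not apply to a planned order, which can carry information very far in a single pass. Planned orders have been studied in social learning \cite{lu}, where every agent has a private signal. A single pass is also a form of broadcasting on a directed acyclic graph \cite{ES,MMP}, but in our problem that graph must be found inside a given sparse network.

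Our negative result starts from a known fact: small subgraphs of a nearly Ramanujan graph have non-backtracking growth rate at most about $\sqrt{k-1}$. It is due to Hsieh, McKenzie, Mohanty and Paredes \cite{HMMP}, who extended work of Kahale \cite{kahale}. We combine it with a trace computation in the style of \cite{BLM,MOP}. The new work lies in controlling nonlinear BP under an arbitrary order that reuses the same noisy links, and in constructing an order that matches the bound.

\section{Opinion formation processes}

\subsection{The basic framework}

Let $G$ be a uniformly random simple $k$-regular graph on $N$ nodes, with $k\ge3$ fixed and $kN$ even. The model of \cite{FL} has average degree $k$, but Eq.~\ref{eq:rc} is derived there for degree exactly $k$, and this is the case we treat. A property holds \emph{with high probability} (whp) if its probability tends to one as $N\to\infty$.

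Each source $i$ has a hidden type $s_i=\pm1$, and the observer knows the type of one fixed seed $i^*$. The observed sign $J^o_{ij}$ of a link is $s_is_j$, flipped independently with probability $r\in(0,1/2)$. We write
\[
d=k-1,\qquad \theta=1-2r,\qquad \xi_{ij}=J^o_{ij}s_is_j .
\]
The $\xi_{ij}$ are independent signs of mean $\theta$, and $r<r_*$ means $\theta^4d>1$. For a walk $P$, we denote by $|P|$ its length and by $\xi_P$ the product of $\xi$ over its steps.

Let $x_i\in[-1,1]$ be $s_i$ times the observer's expected value of $s_i$. Thus $x_{i^*}=1$, and $x_i=0$ until $i$ is read. Performance is measured by the overlap $q=N^{-1}\sum_ix_i$.

\subsection{Belief propagation along a schedule}

We write the rule of \cite{FL} in terms of half log-likelihood ratios, oriented toward the true types. Put $g(h)=\atanh(\theta\tanh h)$, and start with all messages equal to zero. To \emph{read} a node $i\neq i^*$, the observer recomputes the message from each neighbor $j\in\partial i$ and then forms an opinion:
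\begin{equation}\label{eq:bp}
u_{j\to i}=\begin{cases}\xi_{ij}\,g\big(\sum_{z\in\partial j\setminus i}u_{z\to j}\big),& j\ne i^*,\\[2pt] \xi_{ij}\atanh\theta,&j=i^*,\end{cases}
\qquad x_i=\tanh\sum_{j\in\partial i}u_{j\to i}.
\end{equation}

A \emph{schedule} is the list $v_1,\dots,v_T$ of nodes read, and its thinking time is $\tau=T/N$. A schedule may depend on $G$ in any way, but it must be independent of the noise $\xi$. The observer thus knows which sources are linked, and uses the signs only through Eq.~\ref{eq:bp}.

A \emph{single pass} is a schedule without repetitions in which each node is adjacent to the seed or to an earlier node. It need not cover the network. In a single pass, unread nodes send zero messages, so
\begin{equation}\label{eq:pass}
x_i=\tanh\sum_j\atanh(\theta\xi_{ij}x_j),\qquad |x_i|\le\theta\sum_j|x_j|,
\end{equation}
where $j$ runs over the earlier neighbors of $i$, the seed included. The inequality holds because $\tanh$ is subadditive on $[0,\infty)$.

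\section{Results and discussion}

We state the two results and explain their mechanisms. The proofs are in Appendices A and B.

\subsection{Low noise: a single pass}

\begin{theorem}\label{thm:low}
Let $\theta^4d>1$ and $\varepsilon>0$. There is $c=c(k,r,\varepsilon)>0$ such that, whp, $G$ has a single pass with $T\le\varepsilon N$ and $\E_\xi\, q\ge c$.
\end{theorem}

When opinions are weak, Eq.~\ref{eq:pass} is nearly linear, and the mean opinion is multiplied by $\theta^2$ along each link. Moving away from the seed, the observer reaches many nodes, but with a mean opinion $m$ that is a negative power of $N$. This signal must be amplified without running out of unread nodes.

Suppose that a fraction $p$ of the nodes carries the signal. Choose an unread center. About $pd^H$ informed nodes lie at distance $H$ from it. Read from these nodes inward to the center, and then outward for $H$ steps along another branch. We call this tree an \emph{hourglass}. At its far end the mean opinion is about
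\begin{equation}\label{eq:gain}
pd^H\,\theta^{2H}\,\theta^{2H}\,m=p\,(\theta^4d)^H\,m .
\end{equation}
If $\theta^4d>1$, the signal grows even when $p$ is exponentially small in $H$. We use deep hourglasses that occupy few nodes while the signal is very weak, and shallower ones later. The numbers of nodes used then form a geometric series.

\subsection{High noise: a logarithmic lower bound on the thinking time}

\begin{theorem}\label{thm:high}
Let $\theta^4d<1$. There are $c,C>0$, depending on $k$ and $r$, such that whp $G$ has the following property. For every schedule with $\tau\le c\log N$ that reads no node more than $N^c$ times, with probability at least $1-3/N$ over $\xi$, at all times
\[
\sum_ix_i^4\le C\qquad\text{and}\qquad |q|\le CN^{-1/4}.
\]
\end{theorem}

In particular, the observer holds an opinion of strength $|x_i|\ge\delta$ on at most $C\delta^{-4}$ sources, however large the network is.

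The reason is that any short stretch of the schedule involves a small fraction of the nodes. Within such a set, non-backtracking walks multiply at rate at most about $\sqrt d$, instead of $d$. If $\theta^2\sqrt d<1$, each stretch therefore amplifies the mean signal by a bounded factor, whereas a power of $N$ is needed. This argument ignores the nonlinearity and the correlations created by reading a link again. Appendix B handles both by bounding the linearized dynamics from $\ell^{4/3}$ to $\ell^4$, which are the norms suited to a cubic nonlinearity.

\subsection{Performance comparison}

For $k=10$, Eqs.~\ref{eq:rc} and \ref{eq:rstar} give $r_*\approx0.211$ and $r_c=1/3$. Between these values, the equilibrium theory predicts informative opinions, but no schedule covered by Theorem~\ref{thm:high} obtains them.

Two elementary comparisons, both valid whp, are derived in Appendix C. First, with the random order of \cite{FL}, BP has $\E|q|\to0$ for every $r>0$ and every fixed $\tau$. The success in Theorem~\ref{thm:low} is therefore due to planning. Second, for $r>r_*$, the majority and random neighbor rules have $|\E q|=O(N^{-1/4})$ along every single pass. Replacing BP by either rule does not let a single pass cross $r_*$.

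\section{Conclusion}

On random regular networks, BP opinion formation has a second critical noise, $r_*<r_c$. It decides whether an order planned from the unsigned network, with a mild cap on repetitions, can succeed in bounded thinking time. Below $r_*$, the loss of overlap with network size can be avoided by reading each source at most once.

Several questions remain. First, we do not treat $r=r_*$, and we do not prove that thinking time of order $\log N$ suffices for $r_*<r<r_c$. Second, the constant in Theorem~\ref{thm:low} is small, and the best overlap of a single pass is unknown. Finally, our theorems do not cover irregular networks, or observers who use their current opinions to choose the next source.

\appendix
\numberwithin{equation}{section}

\section{Derivation of the overlap at low noise}

Here we prove Theorem~\ref{thm:low}. We use the configuration model, in which $k$ half-edges per node are paired uniformly at random. It is simple with probability bounded away from zero, and is then distributed as $G$ \cite{bollobas}. Hence whp statements transfer to $G$. Loops are ignored when opinions are computed.

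Let $m_*>0$ be a sufficiently small constant. Implicit constants depend only on $k$ and $r$, and $N\to\infty$ after $m_*$ is fixed.

\subsection{Parameters}

Put $\kappa=\theta^4d\in(1,d)$ and $H(m)=\lceil\sqrt{\log(1/m)}\,\rceil$. Let $L$ be the largest integer with $d^L\le N\kappa^{-H(\theta^{2L})/3}$. Starting from $m_0=\theta^{2L}$, define
\[
H_n=H(m_n),\quad p_n=\kappa^{-H_n/3},\quad a_n=\lceil p_n^2d^{H_n}\rceil,\quad \lambda_n=a_n\theta^{4H_n},\quad m_{n+1}=\lambda_nm_n .
\]
Then $d^L=\Theta(p_0N)$ and $1/p_n\le\lambda_n\le2/p_n$. We run stages $n=0,\dots,n_*$, stopping at the first $n_*$ with $m_{n_*+1}>m_*$. Each stage lowers $\sqrt{\log(1/m_n)}$ by $\Theta(1)$. Therefore
\begin{equation}\label{eq:geom}
n_*=O(\sqrt{\log N}),\qquad p_{n+1}=O(p_n),\qquad \sum_{j\le n}p_j=O(p_n).
\end{equation}
Also $m_n\ge N^{-\gamma}$, where $\gamma=\log_d\theta^{-2}<1/2$. Fix $\eta\in(0,1/8]$ with $\gamma(1+2\eta)<1/2$.

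In stage $n$, the letter $Q$ denotes any factor $e^{O(H_n)}$. It is $N^{o(1)}$, and it is below any fixed positive power of $1/m_n$ once $m_*$ is small.

\subsection{The schedule}

To \emph{expand} a node is to reveal the partners of its unmatched half-edges, one at a time. A node is \emph{fresh} if the exploration has not met it. A reveal that lands on a non-fresh node \emph{hits} that node. A node hit from another node is \emph{discarded}, that is, never expanded or read, unless that hit makes it an input as described below.

To \emph{grow a tree of depth $H$}, expand its root and continue in breadth-first order. Fresh nodes that are reached become children, and nodes at depth $H$ are not expanded.

First grow a tree of depth $L$ from the seed, and read its other expanded nodes in order of depth. Its undiscarded nodes at depth $L$ form the \emph{pool} $\Oo_0$. Stage $n$ then consists of $M_n=\lfloor p_nN/d^{H}\rfloor$ attempts, where $H=H_n$. An attempt proceeds as follows:
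\begin{enumerate}
\item Grow a tree of depth $H$ from a fresh center. Call the branches behind the first and second half-edges of the center the \emph{lower} and \emph{upper} halves.
\item Among the previously unhit nodes of $\Oo_n$ that are hit from depth $H-1$ of the lower half, take the first $a_n$ as \emph{inputs}. Expand them in the order found, and discard the nodes so reached.
\item The attempt succeeds if there are $a_n$ inputs and the upper half has at least $d^{H-1}/2$ nodes at depth $H$. These nodes are its \emph{outputs}. The attempt is abandoned at once if a reveal lands on a node already met in the same attempt.
\item On success, read the inputs, then the nodes on their paths to the center by decreasing depth, then the center, and then the expanded nodes of the upper half by increasing depth.
\end{enumerate}
The outputs of successful attempts that remain unhit at the end of the stage form $\Oo_{n+1}$.

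This procedure never looks at the signs. Every read node is expanded, and a reveal discards its target unless the target becomes a child or an input. Hence the only links between distinct read nodes are those of the initial tree and of the hourglasses. In particular, the schedule is a single pass. A pool node $v$ has one revealed link, to its parent $w$, and if it is read its opinion is $X_v=\theta\xi_{wv}x_w$.

By Eq.~\ref{eq:geom}, only $O(p_nN)$ reveals occur up to the end of stage $n$. Thus $T\le\varepsilon N$ for small $m_*$. Moreover, given the past, a reveal lands in a given set $S$ with probability at most $2|S|/N$, and it is a hit with probability $O(p_n)$.

\begin{lemma}\label{lem:size}
Whp $|\Oo_0|\ge d^L/2$, every pool satisfies $|\Oo_n|\ge p_n^{3/2}N$, and every stage has at least $M_n/3$ successes.
\end{lemma}

\begin{proof}
A position at depth $L$ of the initial tree is lost only if a reveal on the way to it is a hit, or a node on that way is hit. This has probability $O(Lp_0)=o(1)$. Markov's inequality gives the claims about $\Oo_0$.

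Assume the bound for $\Oo_n$. By binomial domination, with probability $1-\exp(-N^{1-o(1)})$, stage $n$ hits at most half of $\Oo_n$ and makes $O(p_n^2N)$ hits in all.

Consider an attempt that starts with at least half of $\Oo_n$ unhit. It is abandoned with probability $O(d^{2H}/N)=o(1)$. By the argument used for the initial tree, with probability $1-O(Hp_n)-o(1)$ at least half of the positions are filled, both at depth $H-1$ of the lower half and at depth $H$ of the upper half. The former nodes then make at least $d^{H-1}/2$ reveals. Each reveal hits a new node of $\Oo_n$ with conditional probability at least $p_n^{3/2}/4$. Since $p_n^{3/2}d^{H-1}/8$ exceeds $a_n$ by a large factor, the attempt succeeds with probability at least $1/2$.

Hence at least $M_n/3$ attempts succeed, except with probability $\exp(-N^{1-o(1)})$. In that case
\[
|\Oo_{n+1}|\ge M_nd^{H-1}/6-O(p_n^2N)\ge p_{n+1}^{3/2}N. \qedhere
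\]
\end{proof}

From now on we work where these size bounds hold.

\subsection{The opinions}

Let $\mu_n,y_n,z_n$ be the averages of $X_v,X_v^2,X_v^4$ over $\Oo_n$.

\paragraph{The initial tree.} On $\Oo_0$ we have $X_v=\theta^L\xi_{P_v}$, where $P_v$ is the tree path from the seed. Thus $y_0=m_0$ and $z_0=m_0^2$. Put $W=\mu_0/m_0$. This is the last term of the martingale
\[
W_j=\theta^{-j}\sum_{w\text{ at depth }j}\pi_w\xi_{P_w},
\]
where $\pi_w\le2d^{-j}$ is the share of $\Oo_0$ that descends from $w$. By Hoeffding's inequality, the $j$th increment has $L^8$ norm $O((\theta^2d)^{-j/2})$. Since $\theta^2d>1$,
\begin{equation}\label{eq:W}
\E_\xi W=1,\qquad \E_\xi W^8=O(1).
\end{equation}

\paragraph{One hourglass.} Fix the shape of an hourglass of stage $n$, and drop the index $n$. Suppose for the moment that its input values $X_1,\dots,X_a$ are independent uniform draws from the pool, and let $S=\sum_i|X_i|$. For an output $v$, write $x_v$ for $X_v$. For any node $v$ of the hourglass, let
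\[
\hat x_v=\sum_iX_i\,\theta^{|P_{iv}|}\xi_{P_{iv}},
\]
where the sum is over the inputs upstream of $v$ (including $v$ if it is an input) and $P_{iv}$ is the connecting path.

By Eq.~\ref{eq:pass}, $|x_v|\le S$ everywhere and $|x_v|\le\theta^{2H}S$ at an output. Linearizing Eq.~\ref{eq:pass} at one node costs $O(S^3)$, so $|x_v-\hat x_v|\le QS^3$. Since $\E|X_1|^3\le\sqrt{yz}$, we have $\E S^3\le Q\sqrt{yz}$ and
\[
\E S^4\le az+4a^2y\sqrt z+a^4y^2\le2az+5a^4y^2\le Qz .
\]
Consequently every node of the hourglass satisfies
\begin{equation}\label{eq:mean}
\E x_v=\mu\sum_i\theta^{2|P_{iv}|}+O(Q\sqrt{yz}).
\end{equation}
At an output there are $a$ paths, each of length $2H$. Using $2\theta^{4H}\le1$ for the last estimate, we get
\begin{equation}\label{eq:out}
\E x_v=\lambda\mu+O(Q\sqrt{yz}),\qquad
\E x_v^2=\lambda y+O\big(Q(\mu^2+z)\big),\qquad
\E x_v^4\le\lambda z+Qy^2 .
\end{equation}

\paragraph{One stage.} Condition on the links revealed before stage $n$ and on their signs. Condition also on the exploration of stage $n$, with the names of the nodes of $\Oo_n$ erased. These nodes all start with $d$ unmatched half-edges, and the procedure treats them symmetrically. The inputs are therefore a uniform sample without replacement from $\Oo_n$. The signs of the new links are independent of this sample.

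The inputs of any two hourglasses can be coupled to independent draws with failure probability $O(a_n^2/|\Oo_n|)=N^{-1+o(1)}$. Consider a sum with one term per hourglass, each bounded by $Q$. By the coupling, its mean square distance from the expectation computed with independent inputs is $N^{1+o(1)}$.

We apply this to $\mu_{n+1}$, $y_{n+1}$, $z_{n+1}$ and to the contribution $q_n$ of stage $n$ to the overlap. All four are such sums divided by $N^{1-o(1)}$. By Chebyshev's inequality, each lies within $m_n^{1+2\eta}$ of that expectation, except with probability $N^{2\gamma(1+2\eta)-1+o(1)}$. So whp these estimates hold in all stages. Call this event $\mathcal C$.

\paragraph{All stages.} Assume $\mathcal C$ and $|W|\le m_*^{-1/4}$. We claim that for $n\le n_*$,
\begin{equation}\label{eq:ind}
|\mu_n/m_n-W|\le\tfrac18,\qquad |y_n/m_n-1|\le\tfrac18,\qquad z_n\le m_n^{1+2\eta}.
\end{equation}
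This holds for $n=0$. If it holds up to $n$, then $\mu_n^2\le4m_n^{3/2}$. By Eq.~\ref{eq:out}, stage $n$ changes each of the ratios $\mu/m$ and $y/m$ by at most $Qm_n^\eta\le m_n^{\eta/2}$. These changes sum to $O(m_*^{\eta/2})\le1/8$. Also
\[
z_{n+1}\le(\lambda_n+2)\,m_n^{1+2\eta}\le m_{n+1}^{1+2\eta},
\]
because $\lambda_n$ is large. This proves the claim.

By Eq.~\ref{eq:mean}, $q_n=\omega_n\mu_n+O(Qm_n^{1+\eta})$, where $\omega_n=N^{-1}\sum_v\sum_i\theta^{2|P_{iv}|}$ and $v$ runs over the nodes read in stage $n$. We have $\omega_n\le a_n\le Q$, and the inputs alone give $\omega_n\ge M_n/(3N)\ge1/Q$. Hence $|q_n-\omega_nm_nW|\le\omega_nm_n/4$. The initial tree has $o(N)$ nodes, so
\[
q\ge\bar q\,(W-\tfrac14)-o(1),\qquad \bar q=\sum_{n\le n_*}\omega_nm_n .
\]
The number $\bar q$ does not depend on the signs and is at most $1$. Its last term is at least $m_{n_*+1}/Q\ge m_*^{3/2}$.

Finally, by Markov's inequality, whp the exploration is such that $\mathcal C$ has probability $1-o(1)$ over $\xi$. By Eq.~\ref{eq:W}, the event $|W|>m_*^{-1/4}$ has probability $O(m_*^2)$ and contributes $O(m_*^{7/4})$ to $\E_\xi|W|$. Since $|q|\le1$,
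\[
\E_\xi\, q\ge\bar q/2-O(m_*^2)-o(1)\ge m_*^{3/2}/4 .
\]
This proves Theorem~\ref{thm:low}. \qed

\section{Derivation of the bound at high noise}

Here we prove Theorem~\ref{thm:high}. The notation is independent of Appendix A. Fix $\vartheta$ with $\theta<\vartheta<d^{-1/4}$, and put $\rho=\vartheta^{-2}>\sqrt d$. An unmarked norm is the $\ell^2$ operator norm. Implicit constants never depend on the schedule or on $c$.

\subsection{Properties of the network}

The \emph{cycle rank} of a connected graph is $|E|-|V|+1$. Let $R=\lfloor\frac15\log_dN\rfloor$. The following hold whp.
\begin{itemize}
\item[(G1)] All eigenvalues of the adjacency matrix $A$, except the largest, have modulus at most $2\sqrt d+o(1)$.
\item[(G2)] The ball of radius $R+1$ around the seed induces a tree.
\item[(G3)] For any fixed $b\ge2$, every connected subgraph of cycle rank at least $b$ has more than $(b-\frac32)\log_dN$ links.
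\end{itemize}
Property (G1) is Friedman's theorem \cite{friedman}. In the configuration model, (G2) fails with probability $O(d^{2R}/N)$. A counterexample to (G3) contains one of cycle rank exactly $b$ and minimum degree at least two. There are $(\log N)^{O(1)}$ isomorphism types of these. A type with $e$ links has on average $O(d^eN^{1-b})=O(N^{-1/2})$ copies, which proves (G3). We use finitely many values of $b$, and from now on $G$ is fixed.

A \emph{lollipop} is a non-backtracking walk whose nodes are distinct, except that the last repeats an earlier one.

\begin{lemma}\label{lem:sparse}
(a) A connected subgraph with $O(\log N)$ links has cycle rank $O(1)$, and contains $(\log N)^{O(1)}$ non-backtracking walks of length $O(\log N)$.

(b) Let $\epsilon>0$ be fixed and $n\le(1-\epsilon)\log_dN$. There are $O(1)$ paths of length at most $n$ between two given nodes, and $O(1)$ lollipops of length at most $n$ from a given node.
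\end{lemma}

\begin{proof}
(a) The first claim is (G3). By (G3) with $b=2$, a ball of radius $\frac1{10}\log_dN$ contains at most one cycle. In such a ball there are at most two non-backtracking walks with given ends and length. Now cut the walk into $O(1)$ pieces no longer than this radius, and specify their ends.

(b) Form the union of the walks in question, one at a time, skipping those that add no link. Each walk after the first raises the cycle rank, because it creates no new leaf. The first $b+1$ walks would give rank at least $b$ with at most $(b+1)n$ links. This contradicts (G3) when $(b+1)\epsilon\ge5/2$. So the union has $O(\log N)$ links, bounded cycle rank and at most two leaves. It is thus a subdivision of a multigraph of bounded size, and the claim follows.
\end{proof}

\subsection{Walks allowed by the schedule}

Call a non-backtracking walk \emph{admissible} if its sequence of nodes, read forward or backward, is a subsequence of $(i^*,v_1,\dots,v_T)$. Let $F_{ij}=\sum_P\rho^{-|P|}$, summed over the admissible walks from $i$ to $j$. The first step of the next proof is a form of the small-set bound of \cite{HMMP}.

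\begin{lemma}\label{lem:adm}
For every schedule, $\|F\|\le\Lambda$, where $\Lambda=e^{C_0(1+\tau)}$ and $C_0=C_0(k,\rho)$.
\end{lemma}

\begin{proof}
Let $A_\ell$ count the non-backtracking walks of length $\ell\ge2$. In terms of the Chebyshev polynomials of the second kind,
\[
A_\ell=d^{\ell/2}\,(U_\ell-d^{-1}U_{\ell-2})\big(A/(2\sqrt d)\big).
\]
On constant vectors $A_\ell$ acts as $kd^{\ell-1}$. By (G1), for fixed $\ell$ its norm on their orthogonal complement is at most $3(\ell+1)d^{\ell/2}$. Its principal submatrix on a set $S$ with $|S|\le d^{-\ell}N$ therefore has norm at most $4(\ell+1)d^{\ell/2}$. Fix $\ell$ so that this is at most $\rho^\ell/2$.

Let $F_S$ be the matrix that sums $\rho^{-|P|}$ over all non-backtracking walks inside such a set $S$. Cutting walks into pieces of length $\ell$ shows that $\|F_S\|\le C_1$, a constant.

Now split $(i^*,v_1,\dots,v_T)$ into $K=O(1+\tau)$ consecutive blocks of at most $d^{-\ell}N$ entries, with node sets $S_1,\dots,S_K$. A forward admissible walk passes through the blocks in increasing order. The forward walks thus contribute, entry by entry, at most
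\[
\sum_{j\ge1}\ \sum_{b_1<\dots<b_j}F_{S_{b_1}}AF_{S_{b_2}}\cdots AF_{S_{b_j}},
\]
whose norm is at most $(1+kC_1)^K$. The backward walks contribute the transpose.
\end{proof}

Let $\mathcal I$ be an index set with a map $\pi$ to the nodes that takes each value at most $kN^c$ times. Fix $D>0$. Call a random matrix $X$ on $\mathcal I$ \emph{dominated} if
\[
X_{\alpha\beta}=\sum_Pw_{\alpha\beta}(P)\,\xi_P,\qquad |w_{\alpha\beta}(P)|\le\vartheta^{|P|},
\]
where the coefficients do not depend on $\xi$, and $P$ runs over the admissible walks from $\pi(\beta)$ to $\pi(\alpha)$ of length at most $D\log N$.

\begin{lemma}\label{lem:main}
For all $D,\eta>0$ there is $c>0$ such that, if $\tau\le c\log N$ and $N$ is large, each dominated matrix satisfies $\|X\|_{4/3\to4}\le N^\eta$ with probability at least $1-1/N$.
\end{lemma}

\begin{proof}
Let $Y_{\alpha\beta}=X_{\alpha\beta}^2$. By Cauchy--Schwarz,
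\[
(Xf)_\alpha^2\le(Y|f|^{2/3})_\alpha\sum_\beta|f_\beta|^{4/3}.
\]
Taking $\ell^2$ norms gives $\|X\|_{4/3\to4}^2\le\|Y\|$. Fix an integer $p\ge1/\eta$. We will show that
\begin{equation}\label{eq:trace}
\E\operatorname{tr}(YY^{\mathsf T})^p\le N\,(N^c\Lambda\log N)^{O(1)}.
\end{equation}
For small $c$ this is at most $N^2$. Markov's inequality then gives $\|Y\|\le N^{2\eta}$ with the required probability.

\emph{Expansion.} A term of the trace consists of $2p$ indices in cyclic order, with two admissible walks between the nodes of each consecutive pair. Call these nodes \emph{junctions}, and call the first one the root. The union $U$ of the $4p$ walks is connected and has $O(\log N)$ links. By Lemma~\ref{lem:sparse}(a), it has bounded cycle rank, and at most $(N^c\log N)^{O(1)}$ terms have a given rooted union.

Mark the junctions and the nodes of degree at least three in $U$. Every leaf of $U$ is a junction, so there are $O(1)$ marked nodes. A walk cannot start, stop or turn back at an unmarked node. A path of $U$ with unmarked interior is therefore part of one of the walks. It follows that every path in $U$ is a concatenation of $O(1)$ admissible walks.

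\emph{Weights.} Obtain $U_0$ from $U$ by repeatedly deleting leaves other than the root. A deleted link separates the root from another junction. At least two consecutive pairs of junctions then lie on opposite sides of it, so it is traversed at least four times. A link traversed $j\ge1$ times contributes at most $\vartheta^j\E\xi^j\le\vartheta^{\max(j,2)}$. The expectation of the term is thus at most
\begin{equation}\label{eq:weight}
\rho^{-|E(U_0)|}\,\vartheta^{4|E(U)\setminus E(U_0)|}
\end{equation}
in absolute value. It remains to sum this over the possible rooted unions.

\emph{Counting.} There are $N$ choices of root. Build $U_0$ from the root by adding \emph{closing walks}. A closing walk starts at a built node, follows new links, and stops on first reaching a node that is already built or that it has already visited. It cannot get stuck, since only the root can be a leaf of $U_0$. Each closing walk raises the cycle rank by one, so there are $O(1)$ of them.

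We claim that, given the built part, there are at most $(\Lambda\log N)^{O(1)}\rho^\ell$ choices for a closing walk of length $\ell$. Put $n=\lceil\log N/(2\log\rho)\rceil$. Then $\rho^n\ge\sqrt N$, and Lemma~\ref{lem:sparse}(b) applies because $\rho^2>d$. There are $O(\log N)$ starting nodes. If $\ell>n$, the first $\ell-n$ steps form a path in $U$. By Lemma~\ref{lem:adm}, and since a row sum is at most $\sqrt N$ times the operator norm, they can be chosen in at most
\[
\sqrt N\,\Lambda^{O(1)}\rho^{\ell-n}\le\Lambda^{O(1)}\rho^\ell
\]
ways. The last $\min(\ell,n)$ steps form either a lollipop or a path to one of $O(\log N)$ nodes already chosen. By Lemma~\ref{lem:sparse}(b), they can be chosen in $O(\log N)$ ways. This proves the claim.

After summing over its length, each closing walk contributes $(\Lambda\log N)^{O(1)}$ to the sum of the weights in Eq.~\ref{eq:weight}. Finally, $U$ is obtained from $U_0$ by attaching at most $2p$ paths. Each contributes $O(\log N)\sum_\ell(d\vartheta^4)^\ell=O(\log N)$. This proves Eq.~\ref{eq:trace}.
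\end{proof}

\subsection{The nonlinear process}

Index the computed messages by $\alpha=(t,j)$, with $j\in\partial v_t$. Thus $u_\alpha$ is the message $j\to v_t$ computed at step $t$. Put $\pi(\alpha)=v_t$ and $\xi_\alpha=\xi_{jv_t}$. If $j$ was last read at step $t'<t$, the \emph{parents} of $\alpha$ are the indices $(t',z)$ with $z\ne v_t$. If $j$ is unread or is the seed, $\alpha$ has no parents. Each index has at most $d$ parents and at most $kN^c$ children.

A chain of indices, each a parent of the next, is mapped by $\pi$ to an admissible walk. Given its first and last indices, the chain is determined by this walk, because the times can be recovered backward.

\paragraph{Removing the direct influence of the seed.} Give depth $1$ to the indices $(t,i^*)$. For $\ell\le R$, give depth $\ell+1$ to the children of indices of depth $\ell$. By (G2), an index $\alpha$ of depth $\ell$ is a message along the last link of the unique path $P_\alpha$ of length $\ell$ from the seed to $\pi(\alpha)$. So depth is well defined, and each index has at most one parent that has a depth.

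Set $\bar u_\alpha=\xi_{P_\alpha}\atanh\theta^\ell$ at depth $\ell\le R$, and $f_\alpha=\xi_{P_\alpha}\atanh\theta^{R+1}$ at depth $R+1$. Both vectors vanish elsewhere. Let $\Delta=u-\bar u$, and let $\bar h_\alpha$ and $\sigma_\alpha$ be the sums of $\bar u$ and of $\Delta$ over the parents of $\alpha$.

At depth $1$ we have $\Delta_\alpha=0$. At every other index, $\xi_\alpha g(\bar h_\alpha)=\bar u_\alpha+f_\alpha$. Since $|g''(h)|\le2|h|$, Eq.~\ref{eq:bp} gives
\begin{equation}\label{eq:lin}
\Delta=f+\B\Delta+e,\qquad |e_\alpha|\le(|\bar h_\alpha|+|\sigma_\alpha|)\,\sigma_\alpha^2 .
\end{equation}
Here $\B_{\alpha\beta}=\xi_\alpha g'(\bar h_\alpha)$ if $\beta$ is a parent of $\alpha$, and $\B_{\alpha\beta}=0$ otherwise. The factors $g'(\bar h_\alpha)\in(0,\theta]$ do not depend on $\xi$, because $g'$ is even and $\bar h_\alpha$ has at most one nonzero term.

\paragraph{The linear part.} Choose $\eta\in(0,1)$ with $(\theta/\vartheta)^R\le N^{-4\eta}$ for large $N$. Choose $L=O(\log N)$ with $(\theta/\vartheta)^L\le N^{-10}$, and put $\Gamma=\sum_{\ell<L}\B^\ell$.

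The matrices $\Gamma$ and $(\vartheta/\theta)^L\B^L$ are dominated. Moreover, $(\Gamma f)_\alpha$ is a sum over admissible walks from the seed, of lengths between $R+1$ and $R+L$, with coefficients $O(\theta^{|P|})$. So a constant multiple of $(\vartheta/\theta)^R\,\Gamma f$ is a column of a dominated matrix, once we add one index mapped to the seed.

Apply Lemma~\ref{lem:main} to these three matrices, taking also $c\le\eta$. There are at most $N^2$ indices. With probability at least $1-3/N$, therefore,
\[
\|\Gamma\|_{4/3\to4}\le N^\eta,\qquad \|\B^L\|_{4/3\to4/3}\le N^{-7},\qquad \|\Gamma f\|_4=O(N^{-3\eta}).
\]
The matrix $\B$ is nilpotent, and $(I-\B)^{-1}=\Gamma(I-\B^L)^{-1}=\Gamma+(I-\B)^{-1}\B^L$. Since $\|f\|_{4/3}=O(N^2)$, we obtain
\begin{equation}\label{eq:res}
\|(I-\B)^{-1}\|_{4/3\to4}\le2N^\eta,\qquad \|(I-\B)^{-1}f\|_4\le C_2N^{-3\eta}.
\end{equation}

\paragraph{The remainder.} Let $\delta_t$ be the $\ell^4$ norm of $\Delta$ restricted to steps up to $t$, so $\delta_0=0$. On these steps, $\|\sigma\|_4=O(N^{c/4}\delta_{t-1})$. Also $\|\bar h\|_4^4=O\big(N^c\sum_\ell(d\theta^4)^\ell\big)=O(N^c)$. If $\delta_{t-1}\le1$, H\"older's inequality gives $\|e\|_{4/3}=O(N^c\delta_{t-1}^2)$ on these steps.

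The matrix $\B$ only carries values forward in time. Hence Eqs.~\ref{eq:lin} and \ref{eq:res} yield
\[
\delta_t\le C_2N^{-3\eta}+O(N^{2\eta}\delta_{t-1}^2).
\]
By induction, $\delta_t\le2C_2N^{-3\eta}$ for all $t$ when $N$ is large.

At any time, $|x_i|$ for $i\ne i^*$ is at most the sum of the moduli of the $k$ messages computed at the latest reading of $i$. Therefore
\[
\sum_ix_i^4=O\Big(\sum_{\ell\ge0}(d\theta^4)^\ell+\delta_T^4\Big)=O(1).
\]
Finally, $|q|\le N^{-1/4}\|x\|_4$. This proves Theorem~\ref{thm:high}. \qed

\section{Derivation of the comparisons}

\paragraph{Random order.} In the order of \cite{FL}, the first $N-1$ steps choose uniformly among the unread nodes adjacent to the seed or to a read node. (We take ``without an opinion'' to mean ``unread''.) Later steps choose a uniform node other than the seed.

Put $w_{i^*}=1$ and $w_i=\theta\sum_jw_j$, summed over earlier neighbors. By Eq.~\ref{eq:pass}, $|x_i|\le w_i$ in the first pass. Let $S_t$ be the first $t$ nodes, counting the seed, and let $b_t$ be the number of their outside neighbors. Let $\Phi_t$ be the sum of $w_j$ over the links $ji$ with $j\in S_t$ and $i\notin S_t$. Given the past, the next node has mean weight $\theta\Phi_t/b_t$, and
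\[
\E[\Phi_{t+1}\mid\text{past}]\le\big(1+(d\theta-1)_+/b_t\big)\Phi_t .
\]
For every $\epsilon>0$ there is $\epsilon'>0$ such that, whp, every set of $t\le\epsilon'N$ nodes has at least $(d-1-\epsilon)t$ outside neighbors \cite[Theorem 4.16]{HLW}. Choose $\epsilon$ so that $\zeta=(d\theta-1)_+/(d-1-\epsilon)<1$. For fixed $\delta>0$ and $\epsilon'N\le t\le(1-\delta)N$, (G1) gives $b_t=\Omega(N)$.

Hence $\E\Phi_t=O(t^\zeta)$ for $t\le(1-\delta)N$, and the next node has mean weight $O(t^{\zeta-1})$. Since $\delta$ is arbitrary, $\E\sum_i|x_i|=o(N)$ throughout the first pass. The same then holds for $\Psi=\sum|u_{j\to i}|$. Each later step increases $\Psi$ by $O((\Psi+1)/N)$ on average, and $N|q|\le1+\Psi$. So $\E|q|\to0$ for fixed $\tau$.

\paragraph{Majority and random neighbor rules.} In a single pass, these rules set $x_i=\pm1$ to the majority of the votes $\xi_{ij}x_j$ of the earlier neighbors (with random tie-breaking), or to one random vote. Let $\bar x_i=\E x_i$. If the seed opinion is replaced by a uniform sign $Z$, symmetry gives $\E[x_i\mid Z]=Z\bar x_i$. The mutual information therefore satisfies $I(Z;x_i)\ge\bar x_i^2/2$.

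Each link is used at most once and acts as an independent binary symmetric channel. For an acyclic network of such channels, the Evans--Schulman bound \cite{ES,PW} states that $I(Z;x_i)\le(\log2)\sum_P\theta^{2|P|}$, summed over the directed paths from the source to $i$. These paths are admissible. For $r>r_*$, Lemma~\ref{lem:adm} gives $\sum_i\bar x_i^4=O(1)$, and so $|\E q|=O(N^{-1/4})$.

\end{document}
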